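# How Should One Cluster Standard Errors in Stratified Experiments with Strata and Clusters of Any Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In paired, clustered experiments, the 5%-level $t$-test with pair fixed effects and unit-clustered standard errors is known to reject a true null up to one time in six. We extend this result to arbitrary stratified designs. With equal cluster sizes, we find the exact worst-case error rate of every design. With unequal cluster sizes, the worst case grows with the number of units per stratum: with ten units it is 39.4%, even if the treatment has no effect. We then show that one reweighting of the unit-clustered variance estimator is conservative whatever the strata, cluster sizes, and treatment effects. It equals the pair-clustered estimator in paired designs, but does not require many strata. Our error-rate formulas come with a finite-sample bound of optimal order.

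---

This paper determines how badly a common $t$-test can fail in stratified randomized controlled trials (RCTs), and gives a correction that applies to all of them.

The RCTs we study group randomization units, say villages, into strata, and treat a fixed number of randomly chosen units in each stratum. Strata may have different numbers of units and different treated shares, and villages may have different numbers of villagers. The researcher regresses villagers' outcomes on the treatment and on stratum fixed effects.

De Chaisemartin and Ramirez-Cuellar (2024), hereafter dCR, analyze this regression when every stratum is a pair. With equally sized units, they prove that the pair-clustered variance estimator is conservative and that the unit-clustered one is half as large. The unit-clustered 5%-level test can therefore have an asymptotic error rate of $2\Phi(-1.96/\sqrt2)\approx16.6\%$, which they report as 16.5%. For strata of $G>2$ units, their evidence comes from simulations. These suggest that the factor $1/2$ becomes $(G-1)/G$, so that the problem is minor by $G=10$.

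We obtain three results.

1. A reweighted unit-clustered estimator is conservative in every design, and exact under a constant treatment effect. In strata of three or more units, no other weights have both properties.
2. The error rates of the unit-clustered, stratum-clustered, and reweighted $t$-tests obey one finite-sample normal approximation, whose constant does not depend on the design.
3. The factor $(G-1)/G$ is right with equal sizes and a constant effect, but can fail if either condition is dropped. We find the sharp factor in both cases. With unequal sizes it is $(2G-3)/(G(G-1))$, which tends to zero rather than to one.

The intuition is that a stratum's fixed effect absorbs part of each unit's residual, and absorbs more when the unit holds a larger share of the stratum's observations. A stratum of ten units, one of which is very large, can thus be worse than a pair. One might expect the correction to depend on those shares. It turns out to depend only on the numbers of treated and control units.

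### Related literature

The closest paper is dCR, which builds on Imai, King, and Nall (2009). Bai, Liu, and Tabord-Meehan (2024) show, in a superpopulation model, that robust standard errors with block fixed effects can be invalid in matched tuples. We give sharp worst cases in a fixed population, with unequal cluster sizes.

Several papers construct conservative variance estimators. Fogarty (2018), Pashley and Miratrix (2021), and Bai et al. (2026) study stratified differences in means. Schochet et al. (2022) study clustered designs with a fixed number of large strata. Wang and Hansen (2024) allow for any strata and cluster sizes, but use the Hájek estimator. Klosin and Roth (2026) cover Horvitz–Thompson estimators in general designs, and reach regressions by linearization. Tian, Yang, and Ding (2025) prove a Berry–Esseen bound for linear, nonstudentized statistics under any stratification. Our difficulty is that, with unequal sizes and heterogeneous effects, the numerator of the fixed-effects estimator is quadratic in the treatments, and the quadratic part need not be negligible in small strata.

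With equally sized units, our estimator is the bias correction that Stock and Watson (2008) derived for panel regressions with serially uncorrelated errors, up to degrees of freedom. To our knowledge, its form with unequal sizes, its validity under randomization with unrestricted effects, and its uniqueness in that setting are new.

Section 1 states the main results. Section 2 extends them to the average treatment effect, and Section 3 concludes. Proofs are in the Appendix.

## 1. Theoretical Results

### 1.1 Setup

There are $P\ge1$ strata. Stratum $s$ has $G_s\ge 2$ units, and its unit $g$ has $n_{gs}$ observations. Let $n_s=\sum_gn_{gs}$ and $\pi_{gs}=n_{gs}/n_s$. Let $W_{gs}\in\{0,1\}$ be the unit's treatment, and let $w_s=\sum_g\pi_{gs}W_{gs}$.

**Assumption 1 (Stratified assignment).**

1. In stratum $s$, $m_s\ge1$ units are treated and $k_s=G_s-m_s\ge1$ are not.
2. All such assignments are equally likely.
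3. Assignments are independent across strata.

Potential outcomes are fixed. Let $\bar y_{gs}(0)$ and $\bar y_{gs}(1)$ be their averages in a unit, and let $\tau_{gs}=\bar y_{gs}(1)-\bar y_{gs}(0)$. Let $\hat\tau_{fe}$ be the treatment coefficient in the observation-level regression with stratum fixed effects. Its target is the weighted average
$$
\tau_{fe}=\frac{\sum_{s,g}\gamma_sn_{gs}(1-\pi_{gs})\tau_{gs}}{\sum_{s,g}\gamma_sn_{gs}(1-\pi_{gs})},\qquad \gamma_s=\frac{m_sk_s}{G_s(G_s-1)}.
$$
This equals the average treatment effect $\tau=\sum n_{gs}\tau_{gs}/\sum n_{gs}$ if the effect is constant. It also does if sizes are equal within strata and $m_s/G_s$ is constant, as in dCR's main results. Section 2 returns to $\tau$ in other cases.

### 1.2 Properties of Unit-Clustered, Stratum-Clustered, and Adjusted Variance Estimators

Let $\hat u_{gs}$ be the sum of the regression residuals in unit $g$ of stratum $s$, and let $D=\sum_{s,g}n_{gs}(W_{gs}-w_s)^2$. We study three estimators of the form
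$$
\hat{\mathbb V}_j=D^{-2}\sum_sH_{j,s}(\hat u_{1s},\dots,\hat u_{G_ss}),
$$
where
$$
H_{unit,s}(u)=\sum_g(W_{gs}-w_s)^2u_g^2,\quad
H_{strat,s}(u)=\Big(\sum_gW_{gs}u_g\Big)^2,\quad
H_{adj,s}(u)=\sum_gc_s(W_{gs})u_g^2 .
$$
The first two are the usual unit- and stratum-clustered variance estimators (UCVE and SCVE), without degrees-of-freedom adjustment. The third is our adjusted variance estimator (AVE). Its weights are $c_s(0)=c_s(1)=1/2$ if $G_s=2$, and otherwise
$$
c_s(1)=\frac{k_s(k_s-1)}{(G_s-1)(G_s-2)},\qquad c_s(0)=\frac{m_s(m_s-1)}{(G_s-1)(G_s-2)}.
$$
The UCVE weights a unit by the probability that two random *observations* of its stratum are both in the opposite arm. The AVE uses instead the probability that two distinct other *units* are.

Define the recentered outcomes $x_{gs}(0)=\bar y_{gs}(0)$ and $x_{gs}(1)=\bar y_{gs}(1)-\tau_{fe}$, and let
$$
r_{gs}=n_{gs}\Big[x_{gs}(W_{gs})-\sum_h\pi_{hs}x_{hs}(W_{hs})\Big],\qquad S_s=\sum_gW_{gs}r_{gs},\qquad F=\sum_sS_s .
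$$
By the Frisch–Waugh theorem,
$$
\hat\tau_{fe}-\tau_{fe}=F/D,\qquad \hat u_{gs}=r_{gs}-(F/D)\,n_{gs}(W_{gs}-w_s).\tag{1}
$$
Let $V_s=\operatorname{Var}(S_s)$ and $U_{j,s}=\mathbb E[H_{j,s}(r_{1s},\dots,r_{G_ss})]$, with totals $V=\sum_sV_s$ and $U_j=\sum_sU_{j,s}$. Thus $V$ is the variance of the numerator $F$. Likewise, $U_j$ is the expected numerator of $\hat{\mathbb V}_j$ when residuals are computed at $\tau_{fe}$. Theorem 2 will account for the estimation of $\tau_{fe}$.

**Theorem 1.** *Under Assumption 1, the following hold in every stratum, for all unit sizes and all values of the recentered outcomes.*

1. *$U_{strat,s}=V_s+(\mathbb ES_s)^2$.*
2. *$U_{adj,s}\ge V_s$, with equality if $x_{gs}(1)=x_{gs}(0)$ for all $g$. If $\min(m_s,k_s)\ge2$, this condition is also necessary for equality. If $\min(m_s,k_s)=1$, the stratum's contributions to the AVE and the SCVE coincide.*
3. *Fix the sizes, with $G_s\ge3$. Suppose numbers $\tilde c_g(0),\tilde c_g(1)$ satisfy $\mathbb E\sum_g\tilde c_g(W_{gs})r_{gs}^2\ge V_s$ for all recentered outcomes, with equality whenever $x_{gs}(1)=x_{gs}(0)$ for all $g$. Then $\tilde c_g=c_s$ for every $g$.*

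*Proof.* See Appendix A.

Point 2 extends the conservativeness of pair clustering to every stratified design. The weights in Point 3 may depend on all the unit sizes, yet the only solution ignores them. The AVE is not always less conservative than the SCVE. Its advantage, shown next, is that it needs many units rather than many strata.

### 1.3 Error Rates of the Three $t$-Tests

Let $M$ be the largest difference between two of the $2G_s$ recentered outcomes of any one stratum. Let $N=\max_{g,s}n_{gs}$, $N_{unit}=N_{adj}=N$, and $N_{strat}=\max_sn_s$. Define
$$
\varepsilon_j=M\sqrt{NN_j/V}.
$$

**Theorem 2.** *There is a universal constant $C$ such that, under Assumption 1 and if $V>0$, for every $j\in\{unit,strat,adj\}$, every $z\ge0$, and either sign,*
$$
\left|\,\mathbb P\Big(\pm(\hat\tau_{fe}-\tau_{fe})>z\sqrt{\hat{\mathbb V}_j}\Big)-\Phi\Big(-z\sqrt{U_j/V}\Big)\right|\le C(1+z)\,\varepsilon_j .
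$$
*In particular, for $j\in\{strat,adj\}$, the two-sided test with critical value $z$ has error rate at most $2\Phi(-z)+2C(1+z)\varepsilon_j$.*

*Proof.* See Appendix B.

Theorem 2 restricts neither the number of strata, nor their sizes, nor their treated shares. Suppose there are $J$ units in all, $M$ is bounded, and $V/(N^2J)$ is bounded away from zero. Then $\varepsilon_{adj}=O(J^{-1/2})$, whether the RCT has $J/2$ pairs, one stratum, or any mix of small and large strata.

In dCR's setting of equally sized paired units, $V=N^2P^2\operatorname{Var}(\hat\tau_{fe})/4$ and $U_{adj}=U_{strat}=2U_{unit}$. Their assumptions give $\varepsilon_j=O(P^{-1/2})$. Theorem 2 therefore contains their two limit results for the fixed-effects regression, and adds a rate.

The order $\varepsilon_j$ cannot be improved in general. Take $P$ nonclustered pairs, each with outcomes 0 and 1, and no treatment effect. Then $\varepsilon_j$ is of order $P^{-1/2}$. Each $t$-statistic is a constant multiple of $\sqrt P\,\hat\tau_{fe}/(1-\hat\tau_{fe}^2)^{1/2}$, where $\hat\tau_{fe}$ is an average of $P$ independent signs. For large $P$, its distribution has atoms of order $P^{-1/2}$ in any fixed open interval.

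### 1.4 How Large Can the Error Rate of the Unit-Clustered Test Be?

Consider RCTs whose strata all have $m$ treated and $k$ control units, with $G=m+k$. Given a class of such RCTs, take all sequences in the class with $\varepsilon_{unit}\to0$. The *worst-case error rate* is the supremum, over those sequences, of
$$
\limsup\,\mathbb P\big(|\hat\tau_{fe}-\tau_{fe}|>z\hat{\mathbb V}_{unit}^{1/2}\big).
$$
Below, "equal sizes" means equal within each stratum.

**Theorem 3.** *Under Assumption 1, the worst-case error rate is $2\Phi(-z\sqrt\rho)$, with $\rho$ as follows.*

1. *With equal sizes and a constant effect, $\rho=(G-1)/G$. In fact $U_{unit}=\rho V=\rho U_{strat}$ in every such RCT.*
2. *With equal sizes and unrestricted effects, $\rho=1/2$ if $G=2$, and otherwise*
$$\rho=\frac{G-1}{G}-\frac{(m-k)^2}{G(G-2)mk}.$$
3. *With unrestricted sizes and a constant effect,*
$$\rho=\frac{2G-3}{G(G-1)}.$$
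4. *With unrestricted sizes and effects, $\frac1G\le\rho\le\frac{2G-3}{G(G-1)}$. If $\min(m,k)=1$, then also $\rho\le\frac1{G-1}$.*

*In Points 1 to 3, the worst case is attained by RCTs with $\tau_{fe}=\tau=0$.*

*Proof.* See Appendix C.

**Table 1. Worst-case error rates (%) of the unit-clustered 5%-level test**

| Sizes | Effects | $G=2$ | $G=3$ | $G=4$ | $G=5$ | $G=10$ |
|---|---|---|---|---|---|---|
| Equal | Constant | 16.6 | 11.0 | 9.0 | 8.0 | 6.3 |
| Equal | Any | 16.6 | 16.6 | 13.4 | 11.4 | 7.8 |
| Any | Constant | 16.6 | 16.6 | 20.6 | 24.6 | 39.4 |
| Any | Any | 16.6 | 16.6–25.8 | 25.8–32.7 | 32.7–38.1 | 51.4–53.5 |

*Notes:* Entries are computed from Theorem 3 with $z=1.96$. Rows 1 and 3 hold for every $m$. Rows 2 and 4 take $m=1$.

Point 1 is the ratio that dCR noticed in simulations. Their simulated error rates of 7.9% for $G=5$ and 6.2% for $G=10$ are close to the first row of Table 1.

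Point 2 shows that, with equal sizes, heterogeneous effects worsen the worst case exactly when the design is unbalanced. The smallest value of $\rho$ occurs at $\min(m,k)=1$ and is $(G^2-3G+3)/(G(G-1))$. This equals $1/2$ for $G=2,3$ and exceeds $1/2$ for $G\ge4$. So dCR's bound holds for all designs with equal sizes, and triplets are as bad as pairs.

Point 3 shows that their bound fails for every $G\ge4$ once sizes may differ. The worst-case error rate then tends to 100% as $G$ grows, even with no treatment effect. The worst case is extreme: one unit is $(G-1)^2$ times as large as each of the others. For given sizes and a constant effect, the proof shows that $U_{unit,s}/V_s$ is a weighted average of the numbers $1-2\pi_{gs}+\sum_h\pi_{hs}^2$. The reliability of the UCVE should therefore be judged from units' shares of their stratum, rather than from the number of units.

## 2. Extension to the Average Treatment Effect

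Both dCR and Wang and Hansen (2024) note that $\hat\tau_{fe}$ can be inconsistent for $\tau$ when sizes vary. Weighting often solves this problem. Give each observation of unit $g$ in stratum $s$ the weight $\omega_{gs}/n_{gs}$. This replaces $n_{gs}$ by $\omega_{gs}$ in $\tau_{fe}$ and in all three variance estimators, with $\hat u_{gs}$ now the weighted sum of residuals. The proofs of Theorems 1 and 2 allow sizes to be any positive real numbers, so both theorems still apply.

**Lemma 1.** *Suppose that each stratum either is a pair of equally sized units, or has $n_{gs}<n_s/2$ for all $g$. Then there are weights $\omega_{gs}>0$, depending only on the design and the sizes, for which the weighted regression's target is $\tau$.*

*Proof.* See Appendix D.

## 3. Conclusion

With stratum fixed effects, clustering at the unit level can be more misleading in larger strata than in pairs. Clustering at the stratum level is valid when there are many small strata. The AVE, which only changes the weights on units' squared residual sums, is valid with few or many strata.

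We have not treated regressions with covariates or without fixed effects. We have also not computed the constant in Theorem 2, or closed the gap in Point 4 of Theorem 3.

---

# Appendix

When working within one stratum, we drop the index $s$. Let $p=m/G$, $q=k/G$, $L=(G-1)(G-2)$, and $\lambda_g=1-\pi_g$. The Euclidean norm is $|\cdot|$. A vector is *centered* if its entries sum to zero. Let $v_h$ be the centered vector with entries $(v_h)_g=1\{g=h\}-\pi_g$. Define
$$
a_g=n_g\Big[x_g(0)-\sum_h\pi_hx_h(0)\Big],\quad d_g=n_g[x_g(1)-x_g(0)],\quad \ell_g=\lambda_gd_g,\quad \ell'_g=\pi_g\sum_{h\ne g}d_h .
$$
As the recentered outcomes vary, $a$ ranges over all centered vectors and $d$ over $\mathbb R^G$. Moreover,
$$
r=a+\sum_hW_hd_hv_h,\qquad S=W\cdot a+\sum_{g\ne h}d_g\pi_hW_g(1-W_h).\tag{2}
$$
For $g\neq h$, $\mathbb E[W_g(1-W_h)]=\gamma$. Hence
$$
\mathbb ES=\gamma\sum_g\ell_g,\qquad \mathbb E(W\cdot t)^2=\gamma|t|^2\ \text{ for every nonrandom centered }t.\tag{3}
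$$
The first equality and the definition of $\tau_{fe}$ give $\mathbb EF=0$.

## A. Proof of Theorem 1

### Point 1

This follows from $H_{strat}(r)=S^2$. **QED.**

### Point 2

If $\min(m,k)=1$, the definition of $c$ gives $H_{adj}(u)=(W\cdot u)^2$ for every centered $u$. The vectors $r$ and $\hat u$ are centered, so the claims follow from Point 1 and (3).

Now let $m,k\ge2$, so that $G\ge4$. Define
$$
\Psi(t,t')=\sum_gc(W_g)t_gt'_g-(W\cdot t)(W\cdot t').
$$
Then $U_{adj}-V=(\mathbb ES)^2+\mathbb E\Psi(r,r)$.

*Step 1: the bias does not depend on $a$.* We claim that, for nonrandom centered $t,t'$ and every $h$,
$$
\mathbb E[W_h\Psi(t,t')]=0.\tag{4}
$$
Let $K=\mathbb E[\operatorname{diag}(c(W_g))-WW^\top\mid W_h=1]$ and $\beta=(m-1)(m-2)/L$. For distinct $g,j\ne h$, $K_{gj}=-\beta$. For $g\ne h$,
$$
K_{gg}=\frac{(m-1)c(1)+kc(0)-(m-1)}{G-1}=\frac{(m-1)k}{L}-\frac{m-1}{G-1}=-\beta .
$$
Also, $K_{hg}=-(m-1)/(G-1)$ and $K_{hh}=c(1)-1$. As $t$ and $t'$ are centered,
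$$
t^\top Kt'=\frac{t_ht'_h}{L}\big[k(k-1)-L+2(m-1)(G-2)-(m-1)(m-2)\big].
$$
The bracket is zero because $L=k(k-1)+2k(m-1)+(m-1)(m-2)$. This proves (4).

Summing (4) over $h$ gives $\mathbb E\Psi(t,t')=0$. Expanding $\Psi(r,r)$ with (2) then leaves
$$
\mathbb E\Psi(r,r)=\sum_{g\ne h}d_gd_h\,\mathbb E[W_gW_h\Psi(v_g,v_h)].\tag{5}
$$

*Step 2: computing the bias.* Let $j$ and $l$ range over the units other than $g$ and $h$. If $W_g=W_h=1$, then $W\cdot v_g=W\cdot v_h=\sum_j(1-W_j)\pi_j$, so
$$
\Psi(v_g,v_h)=-c(1)(\pi_g\lambda_g+\pi_h\lambda_h)+\sum_j[c(W_j)-(1-W_j)]\pi_j^2-\sum_{j\ne l}(1-W_j)(1-W_l)\pi_j\pi_l .
$$
Conditional on $W_g=W_h=1$, the mean of $c(W_j)-(1-W_j)$ is
$$
\frac{(m-2)c(1)+k(c(0)-1)}{G-2}=-\frac{G\,c(1)}{G-2},
$$
and the mean of $(1-W_j)(1-W_l)$ is $c(1)(G-1)/(G-3)$. The conditioning event has probability $c(0)(G-2)/G$. With $\zeta=c(0)c(1)/G$, we obtain
$$
\mathbb E[W_gW_h\Psi(v_g,v_h)]=-\zeta\Big[(G-2)(\pi_g\lambda_g+\pi_h\lambda_h)+G\sum_j\pi_j^2+\Big(G+\frac2{G-3}\Big)\sum_{j\ne l}\pi_j\pi_l\Big].\tag{6}
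$$

Define six sums, each over ordered tuples of distinct indices:
$$
O_1=\sum d_g^2\pi_j^2,\qquad O_2=\sum d_g^2\pi_j\pi_l,\qquad O_3=\sum d_gd_h\pi_g\pi_h,
$$
$$
O_4=\sum d_gd_h\pi_h\pi_j,\qquad O_5=\sum d_gd_h\pi_j^2,\qquad O_6=\sum d_gd_h\pi_j\pi_l .
$$
Since $\sum_g\ell_g=\sum_{g\ne j}d_g\pi_j$,
$$
\Big(\sum_g\ell_g\Big)^2=O_1+O_2+O_3+2O_4+O_5+O_6 .
$$
By (5) and (6),
$$
\mathbb E\Psi(r,r)=-\zeta\Big[2(G-2)(O_3+O_4)+GO_5+\Big(G+\frac2{G-3}\Big)O_6\Big].
$$
Combining these two displays with (3) gives
$$
U_{adj}-V=(\gamma^2-G\zeta)\Big(\sum_g\ell_g\Big)^2+\zeta\big[G(O_1-O_3)+4(O_3+O_4)\big]+\zeta\Big[GO_2-\frac{2O_6}{G-3}\Big].\tag{7}
$$

*Step 3: each term of (7) is nonnegative.* For the first term, $mk\le G^2/4$ gives
$$
\frac{G\zeta}{\gamma^2}=\frac{G^2}{(G-2)^2}\Big(1-\frac{G-1}{mk}\Big)\le1 .
$$

For the second term, let $b_{gh}=d_g\pi_h-d_h\pi_g$ and $t=\ell-\ell'$. Then
$$
O_1-O_3=\sum_{g<h}b_{gh}^2,\qquad O_3+O_4=\ell\cdot\ell',\qquad t_g=\sum_hb_{gh}.
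$$
As $b$ is antisymmetric, $t$ is centered, so $\sum_{g<h}(t_g-t_h)^2=G|t|^2$. By Cauchy–Schwarz,
$$
|t|^2=\sum_{g<h}b_{gh}(t_g-t_h)\le\sqrt{G(O_1-O_3)}\,|t| .
$$
Therefore
$$
G(O_1-O_3)+4(O_3+O_4)\ge|\ell-\ell'|^2+4\,\ell\cdot\ell'=|\ell+\ell'|^2 .
$$

For the third term, fix $j\ne l$. Summing over the other $G-2$ units, $\sum_{g\ne h}d_gd_h\le(G-3)\sum_gd_g^2$. Hence $O_6\le(G-3)O_2$, and the third term is at least $\zeta(G-2)O_2$. This is strictly positive unless $d=0$. If $d=0$, all of (7) vanishes. **QED.**

### Point 3

Let $\delta_g=\tilde c_g(W_g)-c(W_g)$. Both sets of weights give equality when $d=0$, so $\sum_ga_g^2\,\mathbb E\delta_g=0$ for all centered $a$. Taking $a$ with two nonzero entries gives $\mathbb E\delta_g+\mathbb E\delta_h=0$ for all $g\ne h$. As $G\ge3$, every $\mathbb E\delta_g$ is zero. Thus $\delta_g=t_g(W_g-p)$ for some numbers $t_g$.

The bias under $\tilde c$ is a nonnegative quadratic form in $(a,d)$ that vanishes when $d=0$. It therefore has no cross terms between $a$ and $d$. The same holds under $c$. Subtracting and using (2), for every $h$ and every centered $a$,
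$$
\sum_ga_g\,t_g\,(v_h)_g\operatorname{Cov}(W_g,W_h)=0 .
$$
So the coefficient of $a_g$ does not depend on $g$. This means that $t_h\lambda_h=t_g\pi_g/(G-1)$ for all $g\ne h$.

As $G\ge3$, all the products $t_g\pi_g$ are equal. If their common value were nonzero, we would have $\pi_h=(G-1)/G$ for every $h$, contradicting $\sum_h\pi_h=1$. Hence $t=0$. **QED.**

## B. Proof of Theorem 2

We use Stein's method with exchangeable pairs. The monotonicity argument in Step 3 is due to Shao and Zhang (2019). Treating the studentization as a small perturbation follows Chen and Shao (2007). The letter $C$ denotes universal constants, which may change from line to line.

For an unordered pair $e$ of units in the same stratum, let $W^e$ be the assignment with their treatments swapped. It has the same distribution as $W$, and $(W^e)^e=W$. For a function $X$ of $W$, let $\Delta_eX=X(W^e)-X(W)$. Define
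$$
\mathcal LX=\sum_s\frac1{G_s}\sum_{e\subset s}\Delta_eX,\quad
\Gamma(X,Y)=\sum_s\frac1{2G_s}\sum_{e\subset s}\Delta_eX\,\Delta_eY,\quad
\Gamma^*(X,Y)=\sum_s\frac1{2G_s}\sum_{e\subset s}|\Delta_eX|\,\Delta_eY .
$$
Exchanging $W$ and $W^e$ shows that $\mathbb E\Gamma(X,Y)=-\mathbb E[Y\mathcal LX]$ and $\mathbb E\Gamma^*(X,Y)=0$.

We use two published facts.

* In one stratum, $-\mathcal L$ has eigenvalues $i(G+1-i)/G$ for $0\le i\le\min(m,k)$, and its kernel consists of the constants (Diaconis and Shahshahani 1987). Eigenvalues add across independent strata, so $\operatorname{Var}X\le\mathbb E\Gamma(X,X)$ for all $X$. This is the Poincaré inequality.
* For each $y$, the equation $f'(t)=tf(t)+1\{t\le y\}-\Phi(y)$ has an absolutely continuous solution such that $|f|$, $|f'|$, and $|tf(t)|$ are at most 1, and $tf(t)$ is nondecreasing (Chen, Goldstein, and Shao 2011, Lemma 2.3). The equation defines $f'$ at $t=y$.

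**Lemma 2.** *For each stratum $s$, let $(X_i)_{i\in I_s}$ be functions of that stratum's assignment, with values in $\mathbb R$ or $\mathbb R^2$. Suppose that $|\Delta_eX_i|\le A^s_{ei}$ for $e\subset s$, where the nonrandom matrix $A^s$ has operator norm at most $B\sqrt{G_s}$. Let $R^2=\sum_s\sum_{i\in I_s}|X_i|^2$, with $R\ge0$.*

1. *If $|\varphi(u)-\varphi(u')|\le|u-u'|(|u|+|u'|)$ for all $u,u'$, then $\operatorname{Var}\big(\sum_{s,i}\varphi(X_i)\big)\le2B^2\,\mathbb ER^2$.*
2. *$\mathbb E\Gamma(R,R)\le B^2$ and $\mathbb E\big(R-\sqrt{\mathbb ER^2}\big)^2\le2B^2$.*

*Proof.* For $e\subset s$, let $T_e=\sum_iA^s_{ei}|X_i|$. Then $\sum_sG_s^{-1}\sum_{e\subset s}T_e^2\le B^2R^2$.

For Point 1, $|\Delta_e\sum\varphi(X_i)|\le T_e(W)+T_e(W^e)$, whose second moment is at most $4\mathbb ET_e^2$. The Poincaré inequality gives the result.

For Point 2, convexity of the norm gives $R(W)-R(W^e)\le T_e/R$ when $R>0$. Hence
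$$
\mathbb E(\Delta_eR)^2=2\,\mathbb E\big(R(W)-R(W^e)\big)_+^2\le2\,\mathbb E[T_e^2R^{-2}1\{R>0\}].
$$
Summing gives $\mathbb E\Gamma(R,R)\le B^2$, so $\operatorname{Var}R\le B^2$. The last claim follows from $(\sqrt{\mathbb ER^2}-\mathbb ER)^2\le\operatorname{Var}R$. **QED.**

The following facts will bound operator norms. For a vector $t$ and $e=\{g,h\}$, write $t_e=|t_g-t_h|$. Then $\sum_et_e^2\le G|t|^2$. The matrix $(1\{g\in e\})_{e,g}$ has norm at most $\sqrt{2G}$, and $(1\{e\cap e'\ne\emptyset\})_{e,e'}$ has norm at most $2G$. Finally, in each stratum,
$$
|r_g|\le Mn_g\lambda_g,\qquad |a_g|,|d_g|,|\ell_g|,|\ell'_g|\le Mn_g,\qquad \sum_gn_g^2\le Nn,\qquad|\pi|^2\le N/n .\tag{8}
$$
In particular, $|d||\pi|\le MN$.

*Step 1: the numerator.* In one stratum, let $Q=\sum_{g\ne h}d_g\pi_hW_gW_h$. By (2), $S=W\cdot(a+\ell)-Q$. Direct computation gives, for $g\ne h$,
$$
-\mathcal LW_g=W_g-p,\qquad-\mathcal L(W_gW_h)=\frac{2(G-1)}GW_gW_h-\frac{m-1}G(W_g+W_h).\tag{9}
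$$
Define
$$
S^\circ=W\cdot\Big(a+\ell-\frac{m-1}{2(G-1)}(\ell+\ell')\Big)-\frac G{2(G-1)}Q .
$$
By (9), $-\mathcal LS^\circ-S$ is constant, so $-\mathcal LS^\circ=S-\mathbb ES$.

Also by (9), $-\mathcal L$ preserves polynomials of degree at most two in the stratum's treatments, and its eigenvalues on them are at most 2. Hence $\mathbb E\Gamma(S,S)\le2V_s$. Next, $\mathbb E\Gamma(S^\circ,S^\circ)=\operatorname{Cov}(S^\circ,S)$, so Cauchy–Schwarz and the Poincaré inequality give $\mathbb E\Gamma(S^\circ,S^\circ)\le V_s$.

Changing the single coordinate $W_g$ changes $Q$ by at most $\sum_{h\ne g}(|d_g|\pi_h+|d_h|\pi_g)\le2Mn_g$. Thus, for $e=\{g,h\}$,
$$
|\Delta_eS|,\ |\Delta_eS^\circ|\le5M(n_g+n_h).\tag{10}
$$
For disjoint $e$ and $e'$, the operator $\Delta_e\Delta_{e'}$ annihilates linear functions. Since $Q$ differs from $(W\cdot d)(W\cdot\pi)$ by a linear function, $|\Delta_e\Delta_{e'}Q|\le d_e\pi_{e'}+\pi_ed_{e'}$. Using (10) for overlapping pairs, the vectors $X_{e'}=(\Delta_{e'}S^\circ,\Delta_{e'}S)/\sqrt{2G}$ satisfy
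$$
|\Delta_eX_{e'}|\le CG^{-1/2}\big(MN\,1\{e\cap e'\ne\emptyset\}+d_e\pi_{e'}+\pi_ed_{e'}\big).
$$
The matrix on the right has norm at most $CMN\sqrt G$. Moreover, $\mathbb E\sum_{e'}|X_{e'}|^2\le3V_s$.

Let $Z=F/\sqrt V$ and $Z^\circ=\sum_sS_s^\circ/\sqrt V$. Then
$$
-\mathcal LZ^\circ=Z,\qquad \mathbb E\Gamma(Z^\circ,Z)=1,\qquad \mathbb E\Gamma(Z^\circ,Z^\circ)\le1 .
$$
Point 1 of Lemma 2, with $\varphi(u)=u_1u_2$ and then $\varphi(u)=|u_1|u_2$, gives
$$
\mathbb E|1-\Gamma(Z^\circ,Z)|+\mathbb E|\Gamma^*(Z^\circ,Z)|\le CMN/\sqrt V\le C\varepsilon_j .\tag{11}
$$

*Step 2: the variance estimators.* Let $R_j=\big(\sum_sH_{j,s}(r_s)\big)^{1/2}$, so that $\mathbb ER_j^2=U_j$. If $g\notin e$, then $W_g$ is unchanged by the swap and $|\Delta_er_g|\le\pi_gd_e$. Also, $|\Delta_ew|\le\pi_e$ and $0\le c\le1$. So both $X_g=\sqrt{c(W_g)}\,r_g$ and $X_g=(W_g-w)r_g$ satisfy
$$
|\Delta_eX_g|\le2MN\,1\{g\in e\}+d_e\pi_g+M\pi_en_g .
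$$
By (8), this matrix has norm at most $CMN\sqrt G$.

For $j=strat$, take the single function $X=S$ in each stratum. By (10) and (8), its bounding vector has norm at most $CM\sqrt{GNN_{strat}}$.

In all three cases, Point 2 of Lemma 2 gives
$$
\mathbb E\Gamma(R_j,R_j)+\mathbb E\big(R_j-\sqrt{U_j}\big)^2\le C\varepsilon_j^2V.\tag{12}
$$

*Step 3: normal approximation.* Fix $z\ge0$. Let
$$
\eta=z\big(R_j-\sqrt{U_j}\big)/\sqrt V,\qquad T=Z-\eta,\qquad y=z\sqrt{U_j/V}.
$$
Then $\{F>zR_j\}=\{T>y\}$. With $f$ the solution above,
$$
\mathbb P(T\le y)-\Phi(y)=\mathbb Ef'(T)-\mathbb E\Gamma(Z^\circ,f(T))+\mathbb E[\eta f(T)].
$$

The function $\psi(t)=tf(t)+1\{t>y\}$ is a sum of two nondecreasing functions. It satisfies $|\psi|\le2$ and $|f'(t)-f'(t')|\le|\psi(t)-\psi(t')|$. Integrating,
$$
|\Delta_ef(T)-f'(T)\Delta_eT|\le\Delta_eT\,\Delta_e\psi(T).
$$
Exchanging $W$ and $W^e$,
$$
\mathbb E\big[|\Delta_eZ^\circ|\,\Delta_eT\,\Delta_e\psi(T)\big]=-2\,\mathbb E\big[|\Delta_eZ^\circ|\,\Delta_eT\,\psi(T)\big].
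$$
The last three displays imply
$$
|\mathbb P(T\le y)-\Phi(y)|\le\mathbb E|1-\Gamma(Z^\circ,T)|+4\,\mathbb E|\Gamma^*(Z^\circ,T)|+\mathbb E|\eta| .
$$
By Cauchy–Schwarz and $\mathbb E\Gamma(Z^\circ,Z^\circ)\le1$, replacing $T$ by $Z$ on the right costs at most $5\sqrt{\mathbb E\Gamma(\eta,\eta)}$. Then (11) and (12) give, for all $z\ge0$,
$$
\Big|\mathbb P(F>zR_j)-\Phi\big(-z\sqrt{U_j/V}\big)\Big|\le C(1+z)\varepsilon_j .\tag{13}
$$

*Step 4: estimated residuals.* We may assume that $(1+z)\varepsilon_j\le1/4$, as the theorem is otherwise trivial.

Direct computation gives $\mathbb ED=\sum_{s,g}\gamma_sn_{gs}\lambda_{gs}$ and $\mathbb Ec_s(W_{gs})=\gamma_s$. By Theorem 1 and (8),
$$
V\le U_{adj}\le M^2N\,\mathbb ED,\qquad\text{so}\qquad N_j/\mathbb ED\le\varepsilon_j^2 .
$$
Apply Point 2 of Lemma 2 to $X_g=\sqrt{n_g}(W_g-w)$, for which $R^2=D$. Here $|\Delta_eX_g|\le\sqrt N1\{g\in e\}+\pi_e\sqrt{n_g}$, so we can take $B^2=CN$. By Markov's inequality,
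$$
\mathbb P(D<\mathbb ED/4)\le CN/\mathbb ED\le C\varepsilon_j^2 .
$$

Let $\hat R_j=D\hat{\mathbb V}_j^{1/2}$. By (1), the event in the theorem with the plus sign is $\{F>z\hat R_j\}$.

Let $D_s=\sum_gn_{gs}(W_{gs}-w_s)^2$. Evaluated at the vector $(n_{gs}(W_{gs}-w_s))_g$, the forms $H_{unit,s}$ and $H_{adj,s}$ are at most $ND_s$, and $H_{strat,s}$ equals $D_s^2\le N_{strat}D_s$. So (1) and the triangle inequality give
$$
|\hat R_j-R_j|\le|F|\sqrt{N_j/D}.
$$
Let $\delta=2z\varepsilon_j\le1/2$. On the event $\{D\ge\mathbb ED/4\}$, we have $z|\hat R_j-R_j|\le\delta|F|$, and hence
$$
F>\frac{zR_j}{1-\delta}\ \Longrightarrow\ F>z\hat R_j\ \Longrightarrow\ F>\frac{zR_j}{1+\delta}.
$$
Apply (13) at $z/(1\pm\delta)$, and use $\sup_{y\ge0}|\Phi(-y/(1\pm\delta))-\Phi(-y)|\le C\delta$. This proves the bound with the plus sign. Negating all outcomes gives the minus sign. The last claim of the theorem follows from Theorem 1. **QED.**

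## C. Proof of Theorem 3

For each class, define $\rho$ as the infimum of $U_{unit,s}/V_s$ over single strata with $V_s>0$. Sizes are restricted as in the class. Recentered outcomes are arbitrary, except that $d=0$ if the effect is constant.

Summing over strata gives $U_{unit}\ge\rho V$. By Theorem 2, the worst-case error rate is at most $2\Phi(-z\sqrt\rho)$.

Conversely, take any such stratum, with recentered outcomes $x$. Form an RCT from $P/2$ copies with outcomes $x$ and $P/2$ copies with outcomes $-x$. Then $\tau_{fe}=\tau=0$, the ratio $U_{unit}/V$ is that of the chosen stratum, and $\varepsilon_{unit}=O(P^{-1/2})$. By Theorem 2, the worst-case error rate is exactly $2\Phi(-z\sqrt\rho)$. It remains to compute $\rho$.

### Point 1

If $d=0$, then $r=a$. Since $W_g-w=W\cdot v_g$, equation (3) gives, for any sizes,
$$
U_{strat}=V=\gamma|a|^2,\qquad U_{unit}=\gamma\sum_ga_g^2\big(1-2\pi_g+|\pi|^2\big).\tag{14}
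$$
With $\pi_g=1/G$, the term in parentheses is $(G-1)/G$. **QED.**

### Point 2

The ratio is unchanged by rescaling the sizes, so let $n_g=1$. If $G=2$, then $U_{unit}=\mathbb ES^2/2\ge V/2$, with equality when $d=0$.

Now let $G\ge3$. Let $\sigma_1^2$ and $\sigma_0^2$ be the variances of $x_g(1)$ and $x_g(0)$ across units, with divisor $G-1$. Up to an additive constant, $S=W\cdot(qx(1)+px(0))$. By (3) and the triangle inequality,
$$
V\le Gpq\,(q\sigma_1+p\sigma_0)^2 .
$$

The mean of $r_g$ is $S/m$ among treated units and $-S/k$ among controls. The within-arm sums of squares have expectations $(m-1)\sigma_1^2$ and $(k-1)\sigma_0^2$. Since $q^2/m+p^2/k=(1-3pq)/(Gpq)$,
$$
U_{unit}=(m-1)q^2\sigma_1^2+(k-1)p^2\sigma_0^2+\frac{1-3pq}{Gpq}\,\mathbb ES^2 .
$$
By Cauchy–Schwarz, the first two terms sum to at least $\frac{(m-1)(k-1)}{G-2}(q\sigma_1+p\sigma_0)^2$. Also, $\mathbb ES^2\ge V$. Therefore
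$$
\frac{U_{unit}}V\ge\frac1{Gpq}\Big[\frac{(m-1)(k-1)}{G-2}+1-3pq\Big]=\frac{G-1}G-\frac{(m-k)^2}{G(G-2)mk}.
$$
All three inequalities are equalities if $x(1)=(k-1)t/q$ and $x(0)=(m-1)t/p$, for a nonzero centered $t$. **QED.**

### Point 3

Normalize $|a|=1$, and let $\kappa=\sum_ga_g^4$. By (14),
$$
U_{unit}/V=1-\kappa+\sum_g(\pi_g-a_g^2)^2\ge1-\kappa .
$$
We now use the classical bound on sample kurtosis (see Dalén 1987),
$$
\kappa\le\frac{G^2-3G+3}{G(G-1)}=1-\frac{2G-3}{G(G-1)} .
$$
For completeness, here is a proof. It is immediate if $G=2$. For $G\ge3$ and $g\ne h$, let
$$
b_{gh}=a_ga_h+\frac{a_g^2+a_h^2}{G-2}-\frac1L .
$$
Then $\sum_{h\ne g}b_{gh}=0$ for every $g$, so
$$
0\le\sum_{g\ne h}b_{gh}^2=\sum_{g\ne h}b_{gh}a_ga_h=1-\kappa-\frac{2\kappa}{G-2}+\frac1L ,
$$
which rearranges to the bound.

Both inequalities are equalities when $a$ is proportional to $(G-1,-1,\dots,-1)$ and the sizes are proportional to $((G-1)^2,1,\dots,1)$. **QED.**

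### Point 4

As $S=\sum_g(W_g-w)r_g$, Cauchy–Schwarz gives $S^2\le GH_{unit}(r)$. Hence $\rho\ge1/G$. The first upper bound follows from Point 3.

For the second, suppose $m=1$; the case $k=1$ is symmetric. Take sizes $((G-1)^2,1,\dots,1)$, and let all recentered outcomes be zero except $x_1(1)$. If $W_1=0$, then $r=0$. If $W_1=1$, then $S$ takes a value $S_*\ne0$, and $(W_g-w)r_g=S_*/G$ for every $g$. Thus $U_{unit}=S_*^2/G^2$ and $V=(G-1)S_*^2/G^2$. **QED.**

## D. Proof of Lemma 1

It suffices to find, in each stratum, positive weights with
$$
\gamma\,\omega_g\Big(1-\frac{\omega_g}{\sum_h\omega_h}\Big)=n_g\quad\text{for all }g.
$$
For a pair of equally sized units, take $\omega_g=4n_g$.

Otherwise, let unit 1 be the largest. For $\theta_1\in(0,1)$, set $t=\theta_1(1-\theta_1)/n_1$. For $g\ge2$, let $\theta_g$ be the smaller root of $\theta(1-\theta)=tn_g$, which exists because $tn_g\le1/4$.

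The sum $\sum_g\theta_g$ is continuous in $\theta_1$ and tends to 0 as $\theta_1\to0$. Since $\theta_g\ge tn_g$,
$$
\sum_g\theta_g\ge\theta_1+\theta_1(1-\theta_1)\frac{n-n_1}{n_1}.
$$
The right side exceeds 1 when $n_1/(n-n_1)<\theta_1<1$, and this interval is nonempty because $n_1<n/2$. Hence $\sum_g\theta_g=1$ for some $\theta_1\in(0,1)$. The weights $\omega_g=\theta_g/(\gamma t)$ then satisfy the required equations. **QED.**
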